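# Graphoid Independence with Null Events: The Largest Local Concept for Finite Preferences and Full Conditional Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how far the graphoid properties can be kept when null events and lexicographic tie-breaking are allowed. We consider coherent preferences, complete or not, among real gambles on finite spaces. We assume that independence depends only on the joint preference, is checked separately for each conditioning value, preserves weak preferences under conditioning, and holds for ordinary chance devices. We prove that there is a largest such concept satisfying symmetry, redundancy, decomposition, weak union and contraction, and we describe it explicitly. For lexicographic probabilities it says that the product of two infinitesimals is zero, and it is the only such concept under which two null events can be independent. It yields Bayesian networks with arbitrary lexicographic tables and sound d-separation. The unavoidable price is that independent null events cannot occur together. We also find the largest local graphoid concept for full conditional measures, among those that imply epistemic independence and agree with it when one of the variables has no null values.

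**Keywords:** graphoids, lexicographic probabilities, full conditional measures, partial preferences, Bayesian networks.

## 1 Introduction

Full conditional measures [9] and lexicographic probabilities [1] allow conditioning on events of probability zero. Neither has an agreed concept of independence, and the usual candidates lack properties on which graphical models depend.

Cozman and Seidenfeld [6], continuing work of Vantaggi [17], documented the difficulty. Epistemic independence and the coherent independence of Coletti and Scozzafava [2] fail weak union. Hammond's independence [13], its strengthening to full independence, and the preference-based concept of Blume et al. [1] fail contraction. Cozman and Seidenfeld asked whether some concept satisfies all graphoid properties in the presence of null events, how conditional independence should be defined for non-Archimedean preferences, and how Bayesian networks should then be built.

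Later studies examined further candidates and the non-uniqueness of products [3, 4, 5, 19]. Contraction also fails for epistemic independence of sets of probabilities [7]. One recovers a graphoid by multiplying nonstandard probabilities [14] (see also [16]). However, two nonstandard measures can induce the same preferences and disagree about independence [15, Section 6], so that concept is not a property of preferences.

The goal of this paper is to examine all candidates at once. We assume that independence is *local*: the verdict depends only on the joint model of the variables concerned. Under the further conditions of Section 3, the graphoid properties leave room for only three kinds of product. Together these form a graphoid concept, which we call *rigid independence*. For a lexicographic probability, it holds between $X$ and $Y$ given $Z$ exactly when every gamble

$$\bigl(1_x-P(x|z)\bigr)\bigl(1_y-P(y|z)\bigr)1_z \tag{1}$$

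is indifferent to zero, where $P$ is the induced full conditional measure.

This answers the three questions for local concepts on finite spaces with real utilities. The answer has a cost, because (1) makes the intersection of two independent null events impossible. For a reader who requires independent events to be logically independent, the result is an impossibility theorem for null events. Lexicographic probabilities whose first measure is positive avoid this cost.

The arithmetic behind (1) is familiar. It is the Leibniz rule, which also underlies the expectation semiring [10]. Likewise, Engelke et al. [11] obtain the graphoid properties for a concept of independence for infinite measures under which independent blocks are never simultaneously nonzero. The contribution here is that such a product works for preferences and that the graphoid properties force it.

Sections 2 and 3 fix the setting. Section 4 introduces rigid independence, and Section 5 proves that it contains every graphoid concept. Section 6 proves uniqueness for lexicographic probabilities and treats full conditional measures. Section 7 constructs Bayesian networks.

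## 2 Preferences and full conditional measures

All state spaces $\Omega$ are finite. A *gamble* is a real function on $\Omega$. We write $x$ for the event $\{X=x\}$ and $1_A$ for the indicator of $A$.

A *preference* is given by a convex cone $D$ of gambles that contains all nonnegative gambles and omits the constant $-1$. We write $f\succeq g$ if $f-g\in D$, and $f\sim g$ if also $g\succeq f$. A state with $1_\omega\sim0$ is *impossible* and is deleted; "value" always means possible value. Conditional preference is defined by $f\succeq_A g$ iff $f1_A\succeq g1_A$.

We consider three *domains*:

- all preferences;
- the *closed* preferences, where $D$ is closed; these correspond to closed convex sets of probabilities, or credal sets [18];
- the *complete* preferences; these compare expectations lexicographically under a sequence of probability measures $(P_0,\dots,P_K)$ [1].

A *full conditional measure* gives a probability measure $P(\cdot|C)$ with $P(C|C)=1$ for each nonempty $C$, such that $P(A\cap B|C)=P(A|B\cap C)P(B|C)$ when $B\cap C\ne\emptyset$. It amounts to an ordered partition of $\Omega$ into *layers*, with a strictly positive probability measure on each [6, Section 2]. The *layer level* of an event is the index of the first layer it meets. A lexicographic probability induces a full conditional measure by using the first $P_k$ with $P_k(C)>0$, and every full conditional measure arises this way.

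We represent preferences by vectors. An *ordered space* $V$ is a finite-dimensional real vector space with a convex cone $V_+$ such that $V_+\cap-V_+=\{0\}$. A measure $\mu$ with values in $V_+$ *represents* $\succeq$ if

$$f\succeq0\iff Ef:=\sum_\omega f(\omega)\mu(\omega)\ge0 .$$

Every preference is represented in $\mathbb R^\Omega/(D\cap-D)$, and the span of a representing measure is unique up to order isomorphism. In the closed domain we use only spaces with closed cones, and in the complete domain only totally ordered spaces.

An *order embedding* is a linear map $J$ with $Jv\ge0$ iff $v\ge0$. The measures $\mu$ and $J\mu$ then represent the same preference. We write $V_1\oplus_{\mathrm L}V_2$ for the direct sum ordered lexicographically, with $V_1$ decisive.

Put $e=\mu(\Omega)$, and let $V_X$ be the span of the vectors $\mu(x)$. We always take $e$ to be a *unit*: every element of $V$ lies between two multiples of $e$. After conditioning on $A$ we use the unit $\mu(A)$ and the span of the restricted measure. A *prevision* is a positive linear functional $\varphi$ on $V$ with $\varphi(e)=1$. A vector $v$ is *infinitesimal* (relative to $e$) if $-\eta e\le v\le\eta e$ for all real $\eta>0$.

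**Lemma 1** *Previsions form a nonempty compact convex set. If all previsions are positive at $v$, then $v\ge0$. They all vanish at $v$ iff $v$ is infinitesimal.*

*Proof.* The function $\rho(v)=\inf\{a:v\le ae\}$ is finite and sublinear, and the previsions are the linear functionals below it. By the Hahn–Banach theorem, $\rho(v)=\max_\varphi\varphi(v)$. Apply this to $v$ and $-v$. □

A vector is *precise* if it differs from a multiple of $e$ by an infinitesimal. In a closed space the only infinitesimal is $0$. In a totally ordered space every vector is precise. Whenever every vector is precise, $V=\mathbb Re\oplus_{\mathrm L}N$, where $N$ is the space of infinitesimals. In that case each *dilation* $ae+u\mapsto ae+\lambda u$ ($u\in N$, $\lambda>0$) is an order automorphism.

A variable $X$ is *precise* if every $\mu(x)$ is precise. For precise $X$ and $Y$ we write

$$\mu(x)=p(x)e+s(x),\qquad \mu(y)=q(y)e+t(y),$$

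with $s(x)$ and $t(y)$ infinitesimal. A value $x$ is *null* if $p(x)=0$. A precise $X$ is *regular* if it has no null value, and *ordinary* if every $s(x)$ is zero.

## 3 Graphoids

As in [6, 12], the *graphoid properties* are the following.

**Symmetry:** $(X\perp\!\!\!\perp Y|Z)\Rightarrow(Y\perp\!\!\!\perp X|Z)$

**Redundancy:** $(X\perp\!\!\!\perp Y|X)$

**Decomposition:** $(X\perp\!\!\!\perp(W,Y)|Z)\Rightarrow(X\perp\!\!\!\perp Y|Z)$

**Weak union:** $(X\perp\!\!\!\perp(W,Y)|Z)\Rightarrow(X\perp\!\!\!\perp W|(Y,Z))$

**Contraction:** $(X\perp\!\!\!\perp Y|Z)\ \&\ (X\perp\!\!\!\perp W|(Y,Z))\Rightarrow(X\perp\!\!\!\perp(W,Y)|Z)$

Intersection is not required, since stochastic independence can fail it.

**Definition 1** *A* concept of independence *on a domain decides whether $X\perp\!\!\!\perp Y$ from the preference among gambles $f(X,Y)$ alone, regardless of the names of the values. The statement $(X\perp\!\!\!\perp Y|Z)$ means that $X\perp\!\!\!\perp Y$ under $\succeq_z$ for every $z$. A* graphoid concept *satisfies the graphoid properties and the following two conditions.*

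**Irrelevance:** *If $X\perp\!\!\!\perp Y$ and $f(X)\succeq0$, then $f(X)\succeq_y0$ for every $y$.*

**Chance:** *If $\mu(x,y)=q(y)\mu(x)$ for all $x,y$, with real numbers $q(y)$, then $X\perp\!\!\!\perp Y$.*

Chance says that an extraneous randomizing device with known real probabilities counts as independent. It covers the case of constant $Y$, and so gives redundancy.

Irrelevance is deliberately weak, as it lets a strict preference become an indifference. We speak of *strict irrelevance* if $\succeq_y$ and $\succeq$ agree on gambles $f(X)$. This is the strengthened version of Blume et al.'s condition considered in [6, Section 6].

Section 6.2 and Appendix A give results that do not assume that conditional independence is checked value by value.

## 4 Rigid independence

**Definition 2** *Variables $X$ and $Y$ are* rigidly independent*, written $(X\ \mathrm{RIN}\ Y)$, if their joint measure is one of the following.*

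- *An* ordinary product*: $\mu(x,y)=q(y)\mu(x)$ with real $q(y)$, or the same with $X$ and $Y$ interchanged.*
- *A* tangent product*: $X$ and $Y$ are precise, and*
$$\mu(x,y)=p(x)q(y)e+q(y)s(x)+p(x)t(y). \tag{2}$$
- *A* secant product*: $V_{(X,Y)}$ has dimension two and more than one prevision, and each of its two extreme previsions turns $\mu$ into a strictly positive product distribution.*

*They are* strictly rigidly independent *if the product is ordinary, secant, or tangent with both variables regular.*

Any two precise marginals have a tangent product. Embed their spaces $\mathbb Re\oplus_{\mathrm L}N_1$ and $\mathbb Re\oplus_{\mathrm L}N_2$ in $\mathbb Re\oplus_{\mathrm L}N_1\oplus_{\mathrm L}N_2$ and use (2). The right side is positive when $p(x)q(y)>0$, equals $q(y)\mu(x)$ when $p(x)=0$, and equals $p(x)\mu(y)$ when $q(y)=0$. Table 1 shows the basic example with null values.

| | $y_0$ | $y_1$ |
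|---|---|---|
| $x_0$ | $e-u-v$ | $v$ |
| $x_1$ | $u$ | $0$ |

Table 1: The tangent product $B(u,v)$, for positive infinitesimals $u$ and $v$. One can condition on either null event, but they cannot occur together.

**Theorem 1** *Rigid independence and strictly rigid independence are graphoid concepts. A rigid product satisfies strict irrelevance in both directions iff it is strictly rigid.*

*Proof.* Symmetry, Chance and redundancy are immediate, as is strict irrelevance for ordinary products.

For a secant product, use the two extreme previsions as coordinates on $V_{(X,Y)}$. By Lemma 1, the positive cone lies between the open and the closed quadrant. Coordinatewise multiplication by a vector with positive coordinates is therefore an order automorphism. As $E[f(X)1_y]=\mu(y)\,Ef$, strict irrelevance holds.

For a tangent product, rewrite (2) as

$$\mu(x,y)=p(x)\mu(y)+q(y)s(x). \tag{3}$$

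If $q(y)>0$, then $\mu(y)$ and $e$ have the same infinitesimals, and (3) represents the original preference on $X$. If $q(y)=0$, then given $y$ the variable $X$ is ordinary with distribution $p$. This preserves weak preferences, and changes the preference unless $X$ was already ordinary. This proves Irrelevance and the last assertion.

For the remaining properties we may condition on $z$, so it suffices to prove

$$(X\ \mathrm{RIN}\ (W,Y))\iff(X\ \mathrm{RIN}\ Y)\ \&\ (X\ \mathrm{RIN}\ W\,|\,Y). \tag{4}$$

*Case 1: $X$ is ordinary.* By Irrelevance applied to $\pm(1_x-p(x))$, we have $(X\ \mathrm{RIN}\ Y)$ iff $\mu(x,y)=p(x)\mu(y)$. Both sides of (4) thus say that $\mu(x,w,y)=p(x)\mu(w,y)$.

*Case 2: $X$ is precise and not ordinary.* A secant product has no nonzero infinitesimal, so $(X\ \mathrm{RIN}\ Y)$ holds iff $Y$ is precise and (3) holds. Both sides of (4) imply this; assume it.

If $q(y)=0$, then every $\mu(w,y)$ is infinitesimal. By Case 1, rigid independence of $X$ and $W$ given $y$ means $\mu(x,w,y)=p(x)\mu(w,y)$. If $q(y)>0$, then $X$ is precise given $y$, with infinitesimal parts $q(y)s(x)$. Rigid independence given $y$ then means that every $\mu(w,y)$ is precise and

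$$\mu(x,w,y)=p(x)\mu(w,y)+q(w|y)q(y)s(x).$$

Taken over all $y$, these conditions say that $(W,Y)$ is precise and satisfies (3).

*Case 3: $X$ is not precise.* Suppose first that $V_X$ has dimension two and that both extreme previsions are positive at every $\mu(x)$. Use the coordinates above. Then $(X\ \mathrm{RIN}\ Y)$ holds iff each $\mu(y)$ lies in $V_X$, has positive coordinates, and satisfies $\mu(x,y)=\mu(x)\mu(y)$. Both sides of (4) imply this. Given $y$, the coordinates are merely divided by those of $\mu(y)$. Hence $(X\ \mathrm{RIN}\ W|Y)$ says that each $\mu(w,y)$ lies in $V_X$, has positive coordinates, and satisfies $\mu(x,w,y)=\mu(x)\mu(w,y)$. This proves (4).

For any other imprecise $X$ only ordinary products occur, and both sides of (4) say that $\mu(x,w,y)=q(w,y)\mu(x)$.

For strictly rigid independence only Case 2 changes. If $X$ has a null value, only ordinary products remain. If $X$ is regular, note that $(W,Y)$ is regular iff $Y$ is regular and $W$ is regular given each $y$. □

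## 5 Every graphoid concept is rigid

**Theorem 2** *On each of the three domains, every graphoid concept implies rigid independence.*

Fix a graphoid concept. The proof turns it into a partial multiplication of vectors. Locality makes this multiplication invariant under order embeddings, and very few multiplications have so much invariance. Weak union is never used.

Call a measure on pairs $(x,y)$ *independent* if its coordinates are independent.

**Lemma 2** *(Garbling) If $\mu$ is independent and $k(x'|x)$ is a real stochastic matrix, then $\sum_xk(x'|x)\mu(x,y)$ is independent.*

*(Mixing) If $\mu_1,\dots,\mu_m$ are independent $V$-valued measures with the same marginal on $Y$, then $\mu(i,x,y)=\mu_i(x,y)/m$ makes $(I,X)$ independent of $Y$.*

*Proof.* Under $k(x'|x)\mu(x,y)$ we have $Y\perp\!\!\!\perp X$, and $(Y\perp\!\!\!\perp X'|X)$ by Chance. Apply contraction and decomposition. For mixing, $Y\perp\!\!\!\perp I$ by Chance and $(Y\perp\!\!\!\perp X|I)$ by hypothesis. Apply contraction. □

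For vectors in a space $V$ with unit $e$, write $s\cdot t=c$ if some independent $V$-valued measure of total mass $e$ has gambles with

$$Ef(X)=s,\qquad Eg(Y)=t,\qquad E[f(X)g(Y)]=c .$$

This relation is symmetric in $s$ and $t$.

**Lemma 3**

*(a) We have $s\cdot t=c$ iff, for all small $\lambda>0$, the following is an independent measure:*
$$\tfrac14(e+x\lambda s+y\lambda t+xy\lambda^2c),\qquad x,y\in\{-1,1\}. \tag{5}$$
*Hence the relation depends only on the ordered span of $e,s,t,c$, and is preserved by order embeddings that send unit to unit.*

*(b) If $s_1\cdot t=c_1$ and $s_2\cdot t=c_2$, then $(ae+b_1s_1+b_2s_2)\cdot t=at+b_1c_1+b_2c_2$ for all real $a,b_1,b_2$.*

*(c) For given $s$ and $t$ there is at most one $c$ with $s\cdot t=c$.*

*(d) If $s\cdot t=c$ and $\varphi$ minimizes or maximizes $s$ among previsions, then $\varphi(c)=\varphi(s)\varphi(t)$.*

*Proof.* (a) Garble with the probabilities $(1+x\lambda f)/2$ and $(1+y\lambda g)/2$. Conversely, use the gambles $x/\lambda$ and $y/\lambda$.

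(b) Mix the two measures (5), taken with a common $\lambda$. Use the gambles $a+2b_ix/\lambda$ and $y/\lambda$.

(c) By (b) it suffices to consider $s=0$. Then $f\sim0$, so Irrelevance gives $E[f1_y]=0$ for all $y$. Thus $c=0$.

(d) Let $m=\varphi(s)$ be minimal, and put $h=f-m+\eta$ with $\eta>0$. Then $h\succeq0$ by Lemma 1. By Irrelevance the numbers $\varphi(E[h1_y])$ are nonnegative, and they sum to $\eta$. Hence

$$|\varphi(c)-(m-\eta)\varphi(t)|=|\varphi(E[hg])|\le\eta\max|g| .$$

Let $\eta\to0$. For a maximum, use $-s$. □

**Lemma 4** *If $s$ and $t$ are infinitesimal and $s\cdot t=c$, then $c=0$.*

*Proof.* Every prevision minimizes $s$, so $c$ is infinitesimal by Lemma 3(d). Dilating the span of $e,s,t,c$ by the factor $2$ gives $(2s)\cdot(2t)=2c$. Linearity in each argument gives $(2s)\cdot(2t)=4c$. By uniqueness, $c=0$. □

Lemma 4 suffices for complete preferences. For incomplete ones we need two ways of embedding a space.

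First, if $\Phi:V\to V'$ is positive and linear, then $v\mapsto(v,\Phi v)$ is an order embedding into $V\times V'$ with the product order. For a prevision $\varphi$ we denote this embedding into $V\times\mathbb R$ by $J_\varphi$. The space $V\times\mathbb R$ is closed if $V$ is.

Second, for a subspace $S$ containing $e$, the *double of $V$ over $S$* is

$$(V\times V)/\{(u,-u):u\in S\},$$

ordered by the image of $V_+\times V_+$. This cone contains no line, since $(u,-u)\in V_+\times V_+$ forces $u=0$. Let $J_1v=[(v,0)]$ and $J_2v=[(0,v)]$. The map $[(a,b)]\mapsto a+b$ is a positive left inverse of both, so both are order embeddings. They agree exactly on $S$. We use doubles only in the domain of all preferences.

**Lemma 5** *If $s\cdot t=c$, then $c\in\operatorname{span}(e,s,t)$.*

*Proof.* In the complete domain this follows from Lemmas 3(b) and 4. In the domain of all preferences, double $V$ over $\operatorname{span}(e,s,t)$. Uniqueness gives $J_1c=J_2c$, as required.

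In the closed domain, suppose that previsions $\varphi$ and $\psi$ agree at $s$ and $t$. Then $J_\varphi$ and $J_\psi$ agree at $e,s,t$, and hence at $c$. The projection forgetting the last coordinate is therefore injective on the convex set $\{(\varphi(s),\varphi(t),\varphi(c))\}$, and so on its affine hull. Thus $\varphi(c)$ is an affine function of $\varphi(s)$ and $\varphi(t)$. A closed space has no nonzero infinitesimal, so the claim follows from Lemma 1. □

**Lemma 6** *If $s\cdot t$ is defined and $e,s,t$ are linearly independent, then $s$ and $t$ are precise.*

*Proof.* There is nothing to prove in the complete domain. By Lemma 5 we may take $V=\operatorname{span}(e,s,t)$ and write $s\cdot t=\gamma e+\alpha s+\beta t$. Replacing $s$ by $s-\beta e$ and $t$ by $t-\alpha e$, we may assume that $s\cdot t=\kappa e$.

*Step 1: $V$ contains a nonzero infinitesimal.* Suppose that distinct previsions $\varphi,\psi$ agree at $t$. Then $\varphi(s)\ne\psi(s)$. Apply $J_\varphi$ and $J_\psi$ to $s\cdot t=\kappa e$ and subtract, to obtain

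$$(0,1)\cdot(t,\varphi(t))=0$$

in $V\times\mathbb R$. The prevision $(v,r)\mapsto r$ maximizes $(0,1)$, so Lemma 3(d) gives $\varphi(t)=0$.

It follows that the planar convex set $\{(\varphi(s),\varphi(t))\}$ has empty interior. It lies in a line, and Lemma 1 provides a nonzero infinitesimal. This is impossible in the closed domain, so only the domain of all preferences remains.

*Step 2: it is impossible that exactly one of $s,t$ is precise.* Suppose that $t$ is precise and $s$ is not. For $m$ in the interior of the range of $\varphi(s)$, let the linear map $\Psi_m$ fix $e$ and $t$ and send $s$ to $me$.

This map is positive. Indeed, let $v=ae+bs+b't\ge0$. If $b=0$, then $\Psi_mv=v$. If $b\ne0$, then $\varphi(v)$ is a nonnegative, nonconstant affine function of $\varphi(s)$, and so is positive at $m$. Every prevision is then positive at $\Psi_mv$.

The embeddings $v\mapsto(v,\Psi_mv)$ and $v\mapsto(\Psi_mv,v)$ into $V\times V$ all send $e$ to $(e,e)$ and $t$ to $(t,t)$. Apply them to $s\cdot t=\kappa e$ for two values of $m$ and subtract. We get

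$$(0,e)\cdot(t,t)=0,\qquad (e,0)\cdot(t,t)=0 .$$

Adding gives $(e,e)\cdot(t,t)=0$. But $(e,e)$ is the unit, so this product is $(t,t)\ne0$.

*Step 3: it is impossible that neither is precise.* In that case the infinitesimal $ae+bs+b't$ from Step 1 has $b\ne0$. In the double of $V$ over $\operatorname{span}(e,t)$, the vector $\delta=J_1s-J_2s$ is therefore a nonzero infinitesimal, and $\delta\cdot t=0$. As $t$ is imprecise, $e,\delta,t$ are linearly independent. This contradicts Step 2. □

*Proof of Theorem 2.* Let $X\perp\!\!\!\perp Y$. If one variable is ordinary, Irrelevance gives an ordinary product. If both are precise, apply Lemma 4 to the gambles $1_x-p(x)$ and $1_y-q(y)$ to obtain (2).

Suppose then that neither is ordinary and that $V_X$ contains an imprecise vector $s$. By Lemma 6, $V_Y\subseteq\operatorname{span}(e,s)$, with equality because $Y$ is not ordinary. Interchanging the variables gives $V_X=\operatorname{span}(e,s)$. By Lemma 5 this plane is all of $V=V_{(X,Y)}$.

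The previsions form a segment with endpoints $\varphi_0$ and $\varphi_1$. Each endpoint minimizes or maximizes every vector. By Lemma 3(d), both $\varphi_0\mu$ and $\varphi_1\mu$ are product distributions.

It remains to prove that they are strictly positive. Suppose that $\varphi_1(\mu(y_0))=0$, so that $a=\varphi_0(\mu(y_0))>0$. Put $p_0(x)=\varphi_0(\mu(x))$; then $\mu(x,y_0)=p_0(x)\mu(y_0)$. Pass to $J_{\varphi_0}\mu$, and split each state $(x,y_0)$ into two states with masses

$$p_0(x)\bigl(\tfrac12\mu(y_0),\tfrac13a\bigr),\qquad p_0(x)\bigl(\tfrac12\mu(y_0),\tfrac23a\bigr).$$

Let $W$ record the split and be constant elsewhere. Chance gives $(X\perp\!\!\!\perp W|Y)$, and contraction gives $X\perp\!\!\!\perp(W,Y)$. Lemma 6 then requires $V_{(W,Y)}\subseteq J_{\varphi_0}V$. But $(\tfrac12\mu(y_0),\tfrac13a)$ is not in $J_{\varphi_0}V$. The other cases are symmetric, so the product is secant. □

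Theorems 1 and 2 have the following immediate consequences.

**Corollary 1** *Let $X\perp\!\!\!\perp Y$ under a graphoid concept.*

*(a) If $X$ and $Y$ are precise, no null value of $X$ is compatible with a null value of $Y$.*

*(b) If the concept satisfies strict irrelevance and $X$ is precise with a null value, then $Y$ is ordinary.*

*(c) If the preference is closed and both variables are imprecise, their joint credal set is a line segment.*

## 6 Lexicographic probabilities and full conditional measures

### 6.1 Uniqueness for lexicographic probabilities

For complete preferences every rigid product is tangent. So $(X\ \mathrm{RIN}\ Y|Z)$ says that the gambles (1) are indifferent to zero. Equivalently, for all $k,x,y,z$,

$$P_k(x,y,z)=P(y|z)P_k(x,z)+P(x|z)P_k(y,z)-P(x|z)P(y|z)P_k(z). \tag{6}$$

Theorem 2 bounds every graphoid concept from above. Mild existence assumptions force equality.

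**Theorem 3** *Consider a graphoid concept on complete preferences.*

*(a) If some two independent variables both have null values, the concept is rigid independence.*

*(b) If the concept satisfies strict irrelevance, and every two regular marginal preferences have an independent joint preference, it is strictly rigid independence.*

*Proof.* By Theorems 1 and 2 and Chance, we need only show that a given non-ordinary tangent product is independent; in (b) its marginals are regular. Let it take values in $V=\mathbb Re\oplus_{\mathrm L}N$, with $m$ values of $X$ and $n$ values of $Y$. It suffices to construct some independent $V$-valued measure with the same marginals, since that measure must also satisfy (2).

(a) Garbling to indicators of null values shows that $B(u_0,v_0)$ of Table 1 is independent for some positive infinitesimals in some space $\mathbb Re\oplus_{\mathrm L}N_0$. Let $u,v\in N$ be positive. In $\mathbb Re\oplus_{\mathrm L}N_0\oplus_{\mathrm L}N$ we have $u<u_0$ and $v<v_0$.

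Split the state $(x_0,y_1)$ into parts of masses $v$ and $v_0-v$, recorded by $W$. Given either value of $Y$, one of $X,W$ is constant. Chance, contraction and garbling show that $B(u_0,v)$ is independent. Repeating this on the other side, $B(u,v)$ is independent.

Now index the values of $X$ by $i$ and those of $Y$ by $j$. Choose $w\in N$ so large that all the vectors

$$u_i=s(i)+p(i)w,\qquad v_j=t(j)+q(j)w$$

are positive. This is possible because $s(i)>0$ when $p(i)=0$, and likewise for $t$. Mix the measures $B(mu_i,nv_j)$ over $i$, and then over $j$. Garble $(i,x_1)$ to the value $i$, and $(i,x_0)$ to a value drawn from $p$. Treat the other side likewise. As $\sum_iu_i=w$, the first marginal is

$$u_x+p(x)(e-w)=p(x)e+s(x).$$

The second marginal is correct for the same reason.

(b) Write $u\ll v$ if $u$ is infinitesimal relative to $v>0$. Take an independent product of regular marginals with $\dim V_X=3$ and $\dim V_Y=2$. It provides linearly independent positive infinitesimals $u_0,v_0$ with $u_0\cdot v_0=0$.

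If neither is infinitesimal relative to the other, then $u_0=rv_0+d$ with $r$ real and $0\ne d\ll v_0$. The map fixing $e,v_0$ and doubling $d$ is an order automorphism of their span. Thus $(u_0+d)\cdot v_0=0$, and so $d\cdot v_0=0$. In every case, then, the product is defined for some pair with $0<v\ll u\ll e$. All such pairs span isomorphic spaces together with $e$, so it is defined for all of them.

For $u,v\in N$ with $v>0$, work in $\mathbb Re\oplus_{\mathrm L}\mathbb Rw\oplus_{\mathrm L}N$. There $w\cdot v=(w+u)\cdot v=0$. By Lemma 3, $u\cdot v=0$ for all $u,v\in N$.

Consequently, for small $\lambda>0$, all the measures $\frac14(e+a\lambda s(i)+b\lambda t(j))$ on $a,b\in\{-1,1\}$ are independent. Mix over $i$, and then over $j$. Garble $(i,a)$ to $x$ with probability

$$p(x)+am\eta\,(1_{\{i=x\}}-p(x)),$$

and treat the other side likewise, with $n$ in place of $m$. By regularity these are probabilities for small $\eta>0$. The marginals become $p(x)e+\lambda\eta s(x)$ and $q(y)e+\lambda\eta t(y)$. A dilation finishes the proof. □

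### 6.2 Exclusive independence

We now take the full conditional measure itself as the model. Variables $X$ and $Y$ are *epistemically independent* given $Z$ if $P(y|x,z)=P(y|z)$ and $P(x|y,z)=P(x|z)$ whenever the conditioning events are nonempty. This relation satisfies all graphoid properties except weak union [6, Proposition 1].

**Definition 3** *Variables $X$ and $Y$ are* exclusively independent *given $Z$ if they are epistemically independent given $Z$ and*

$$P(x|z)=P(y|z)=0\ \Rightarrow\ \{X=x,Y=y,Z=z\}=\emptyset. \tag{7}$$

Rigid independence implies exclusive independence for the induced full conditional measure. Indeed, given $z$ we have $\mu(x,y)=q(y)\mu(x)+p(x)t(y)$. The last term is zero if $p(x)=0$, and is infinitesimal relative to $\mu(x)$ otherwise. This gives $P(y|x,z)=P(y|z)$, and (7) follows from (2).

Call a three-place relation *local* if its verdict depends only on the joint full conditional measure of $(X,Y,Z)$ and on the layer levels of their joint values, regardless of the names of the values. The layer levels may be computed in the underlying space, and the relation need not be checked value by value.

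**Theorem 4** *(a) Exclusive independence satisfies the graphoid properties.*

*(b) Let $\perp\!\!\!\perp$ be a local relation on finite full conditional measures that satisfies the graphoid properties and implies epistemic independence. Suppose that it agrees with epistemic independence whenever, given each $z$, one of the two variables has no null value. Then $\perp\!\!\!\perp$ implies exclusive independence.*

*Proof.* (a) Condition on $z$ and omit it. Symmetry and redundancy are clear. Decomposition preserves (7), because $P(y)=0$ implies $P(w,y)=0$.

For contraction, suppose that $x$ and $(w,y)$ are null and compatible. The first premise gives $P(y)>0$. Then $P(w|y)=0=P(x|y)$, contradicting the second premise.

For weak union, we have $P(x|w,y)=P(x)=P(x|y)$. Let $x$ and $y$ be compatible. If $P(x)>0$, Bayes' rule given $y$ yields $P(w|x,y)=P(w|y)$. If $P(x)=0$, then $P(y)>0$ by (7), and

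$$P(w|x,y)=P(w,y|x)/P(y|x)=P(w|y).$$

Finally, $P(x|y)=P(w|y)=0$ implies $P(x)=P(w,y)=0$, so (7) holds given $Y$.

(b) We refer to the last hypothesis as Chance, and we identify events with their indicators. Suppose that $(X\perp\!\!\!\perp Y|Z)$ and that (7) fails at $x,y,z$. Put $H=\{Z=z\}$, $A=H\cap\{X=x\}$ and $B=H\cap\{Y=y\}$.

Chance and contraction give $((X,Z)\perp\!\!\!\perp(Y,Z)|Z)$, so $(A\perp\!\!\!\perp B|Z)$ by decomposition. Also $(A\perp\!\!\!\perp Z|H)$ by Chance, since $Z$ is constant on $H$ and $A$ is constant off $H$. Contraction and decomposition give $(A\perp\!\!\!\perp B|H)$. In particular $P(A|B)=P(B|A)=0$. So the layer levels of $A\setminus B$ and $B\setminus A$ lie strictly between those of $H\setminus(A\cup B)$ and $A\cap B$.

Choose $\alpha_0,\alpha_1,\beta\in(0,1)$ and split the states, keeping every part in its original layer, as follows. On $B$, an event $B'$ occurs with probability $\beta$. Then on $A$, an event $A'$ occurs with probability $\alpha_1$ if $B'$ has occurred, and $\alpha_0$ otherwise. By locality, $(A\perp\!\!\!\perp B|H)$ persists.

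Chance gives $(A\perp\!\!\!\perp B'|(B,H))$, so $(A\perp\!\!\!\perp(B,B')|H)$. Hence $(A\perp\!\!\!\perp B'|H)$ and $(A\perp\!\!\!\perp B|(B',H))$. Chance also gives $(A'\perp\!\!\!\perp B|(A,B',H))$. By contraction and decomposition,

$$(A'\perp\!\!\!\perp B|(B',H)). \tag{8}$$

If $\alpha_0=\alpha_1$, Chance further gives $(A'\perp\!\!\!\perp B'|(A,H))$, and in the same way

$$(A'\perp\!\!\!\perp B'|H). \tag{9}$$

Each cell of $(A',B',H)$ has the layer level of the corresponding cell of $(A,B,H)$. Its probability within that layer is multiplied by the factor in Table 2.

| $(\alpha_0,\alpha_1,\beta)$ | $H\setminus(A'\cup B')$ | $A'\setminus B'$ | $B'\setminus A'$ | $A'\cap B'$ | $H^c$ |
|---|---|---|---|---|---|
| general | 1 | $\alpha_0$ | $\beta$ | $\alpha_1\beta$ | 1 |
| $(1/2,1/8,1/2)$ | 1 | 1/2 | 1/2 | 1/16 | 1 |
| $(1/4,1/4,1/4)$ | 1 | 1/4 | 1/4 | 1/16 | 1 |
| $(1/2,1/2,1/2)$ | 1 | 1/2 | 1/2 | 1/4 | 1 |

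Table 2: Factors in the proof of Theorem 4. The cell $H^c$ may be empty.

Only ratios between cells of equal layer level affect the joint full conditional measure. If $H^c$ and $A\cap B$ have the same level, the choice $(1/2,1/8,1/2)$ gives the same joint measure as $(1/4,1/4,1/4)$. Otherwise it gives the same joint measure as $(1/2,1/2,1/2)$. In either case, locality yields (9) for $(1/2,1/8,1/2)$.

From (8) and (9), contraction and weak union give $(A'\perp\!\!\!\perp B'|(B,H))$. Yet

$$P(B'|B)=\frac12,\qquad P(B'|A'\cap B)=\frac{1/16}{1/16+1/4}=\frac15,$$

contradicting epistemic independence. □

Thus no condition on layer levels can repair the concepts of [6] if it keeps Chance and allows two compatible null events to be independent.

## 7 Bayesian networks

Let $\mathcal G$ be a directed acyclic graph on $X_1,\dots,X_n$, listed so that the parents $Z_i$ of $X_i$ belong to $U_i=(X_1,\dots,X_{i-1})$. A *table* for $X_i$ assigns a lexicographic probability on $X_i$ to each configuration of $Z_i$. Let $|X_i|$ and $|Z_i|$ be the numbers of values and of configurations.

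We use the soundness theorem of Geiger et al. [12]. It states that a relation satisfying the graphoid properties and containing $(X_i\perp\!\!\!\perp U_i\setminus Z_i|Z_i)$ for all $i$ contains every d-separation of $\mathcal G$.

**Theorem 5** *For arbitrary tables there is a joint lexicographic probability with the following properties.*

1. *Given each possible parent configuration, the preference on $X_i$ is the one in its table.*
2. *Every d-separation is a rigid independence, and hence an exclusive independence of the induced full conditional measure.*
3. *The number of measures in the sequence is at most $1+\sum_i(|X_i|-1)|Z_i|$.*

*If the first measure of every table entry is strictly positive, then every configuration is possible and the independences are strictly rigid.*

*Proof.* Suppose that $\mu$ has been defined on $U_i$ with values in a totally ordered space $V$, and let $P$ be its full conditional measure. Represent the table entry for $z$ by $p(x|z)e+s_z(x)$ in $\mathbb Re\oplus_{\mathrm L}N_z$, where $\dim N_z\le|X_i|-1$. Append the spaces $N_z$ to $V$ lexicographically, in any order. For a value $u$ of $U_i$ with parent configuration $z$, put

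$$\mu(u,x)=p(x|z)\mu(u)+P(u|z)s_z(x). \tag{10}$$

This is positive if $p(x|z)>0$. Otherwise $s_z(x)\ge0$, so it is nonnegative.

Summing over $x$ returns $\mu(u)$. Summing over the values $u$ compatible with $z$ gives $p(x|z)\mu(z)+s_z(x)$, which represents the table entry. Given $z$, Expression (10) has the form (3), so $(X_i\ \mathrm{RIN}\ U_i|Z_i)$. Theorem 1 and the soundness theorem now give the second property.

The final space has dimension at most the stated bound. A measure that is a linear combination of earlier ones can be dropped from a lexicographic sequence, so the third property follows. Finally, $P_0=\prod_ip(x_i|z_i)$, which proves the last assertion. □

With null entries, some parent configurations can be impossible, and their table entries then go unused. Corollary 1(a) shows that this cannot be avoided. The order chosen for the spaces $N_z$ is information that the tables do not supply, in line with the non-uniqueness observed in [6, Example 2].

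When $P_0$ is positive, the Markov condition is equivalent to a simple factorization.

**Proposition 1** *Let $P_0$ be positive on all configurations. Every d-separation of $\mathcal G$ is a rigid independence of $(P_0,\dots,P_K)$ iff, for all $k\ge0$,*

$$P_k(x_1,\dots,x_n)=\Bigl(1+\sum_ih_{ki}(x_i,z_i)\Bigr)\prod_iP_0(x_i|z_i), \tag{11}$$

*where $h_{0i}=0$ and $\sum_{x_i}P_0(x_i|z_i)h_{ki}(x_i,z_i)=0$.*

*Proof.* Put $r_k(A)=P_k(A)/P_0(A)$. Condition (6) says that $P_0$ satisfies the stochastic independence and that

$$r_k(x,y,z)-r_k(y,z)=r_k(x,z)-r_k(z). \tag{12}$$

Apply this to $(X_i,U_i,Z_i)$ and add over $i$. This gives (11), with $h_{ki}=r_k(x_i,z_i)-r_k(z_i)$.

Conversely, summing out the later variables in (11) gives $r_k(x_i,u_i)-r_k(u_i)=h_{ki}(x_i,z_i)$. Averaging with respect to $P_0(u_i|z_i)=P_0(u_i|x_i,z_i)$ gives $r_k(x_i,z_i)-r_k(z_i)=h_{ki}(x_i,z_i)$. So (12) holds, and the soundness theorem applies. □

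## 8 Conclusion

For finite spaces, and under the assumptions of Definition 1 and Theorem 4, we have obtained:

- The largest graphoid concept for arbitrary, closed and complete preferences (Theorems 1 and 2).
- Its uniqueness for lexicographic probabilities as soon as two null events are independent, and the uniqueness of its strict version when regular marginals must have products (Theorem 3).
- The largest local graphoid concept for full conditional measures (Theorem 4).
- Bayesian networks with lexicographic tables and sound d-separation, with a factorization when the first measure is positive (Theorem 5 and Proposition 1).

These results explain the failures found in [6]. A theory in which independent null events can occur together must give up one of our assumptions, for instance by keeping a nonstandard measure as part of the model. We have not treated infinite spaces, lexicographic utilities with matrix probabilities, or choice functions that do not reduce to binary preference.

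## A Conditional independence that is not checked value by value

Definition 1 reduces conditional independence to independence under each $\succeq_z$. For unconditional statements about complete preferences, this assumption can be replaced by the existence of conditional copies, a special case of the conditional products of Dawid and Studený [8].

A relation *has conditional copies* if, for any variables $X$ and $Z$, the preference extends to a refinement of $\Omega$ carrying a variable $T$ with two properties. First, $(T,Z)$ and $(X,Z)$ have the same preference. Second, $T$ is independent of the original state given $Z$. On complete preferences rigid independence has conditional copies: take the tangent product given each $z$.

**Proposition 2** *Let $\perp\!\!\!\perp$ be a three-place relation on complete preferences that depends only on the preference among gambles $f(X,Y,Z)$, regardless of the names of the values. Suppose that it satisfies the graphoid properties, implies Irrelevance given each $z$, holds whenever the product given each $z$ is ordinary, and has conditional copies. Then $X\perp\!\!\!\perp Y$ implies $(X\ \mathrm{RIN}\ Y)$.*

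*Proof.* The proofs of garbling and of Lemma 3(d) still apply. If the conclusion fails, some measure $\frac14(e+xs+yt+xyc)$ on $\{-1,1\}^2$ is therefore independent, with $s,t,c$ infinitesimal and $c\ne0$. Garbling replaces $(s,t,c)$ by $(s/2,t/2,c/4)$. A dilation then shows that $(s,t,c/2)$ also gives an independent measure.

Build a space with an event $H$ whose states $(x,x',y)\in\{-1,1\}^3$ have masses

$$\tfrac18\bigl(e+xs+x's+yt+xyc+x'yc/2\bigr).$$

Let $H^c$ have two states $r=\pm1$, with masses $\frac12(e+rs)$. Put $X=X'=Y=0$ off $H$. Put $Z=0$ on $H$ and $Z=r$ off $H$.

The preference on $(X,Y,1_H)$ arises from an independent pair by adjoining a fair coin and erasing both variables on tails. Adjoining the coin gives independence given the coin, by contraction and weak union, and the erasure is a garbling given the coin. Thus $(X\perp\!\!\!\perp Y|1_H)$. Also $(Y\perp\!\!\!\perp Z|(X,1_H))$, because one of $Y,Z$ is constant given each conditioning value. Contraction and weak union yield $(X\perp\!\!\!\perp Y|Z)$. Likewise $(X'\perp\!\!\!\perp Y|Z)$.

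Let $T$ be a conditional copy of $X$ over $Z$. As $X1_H\sim Z$, we have $T1_H\sim Z$. Hence $X\sim_HT\sim_HX'$. The graphoid properties give $((X,T)\perp\!\!\!\perp Y|Z)$ and $((X',T)\perp\!\!\!\perp Y|Z)$. Irrelevance given $Z=0$ now yields

$$c=E[XY1_H]=E[TY1_H]=E[X'Y1_H]=c/2,$$

a contradiction. □
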